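\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[Theorem]{Definition}
\newtheorem{remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\E}{\mathcal E}
\newcommand{\x}{\bm x}
\newcommand{\y}{\bm y}
\newcommand{\X}{\bm X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}

\title{Storage capacity and the generalisation error of arbitrary neural networks: Power laws and convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the learning of a bounded function on $[0,1]^d$ from its values at $N$ random points with bounded density. The target need only be measurable. The activation may be any continuous function, the weights are unrestricted, and the output is clipped to the range of the target. The \emph{storage capacity} $\kappa$ of an architecture is the least number of uniform random points at which it fails to fit random signs with probability at least one half. We show that this number decides convergence. If $\kappa=\infty$, there are exact interpolants whose error stays bounded below for all $N$. If $\kappa<\infty$, the generalisation gap is $O(N^{-\beta})$ uniformly over the architecture, with $\beta=c/(\kappa d\log 2d)$, even when the VC dimension is infinite. The order $1/\kappa$ of the exponent is optimal in every dimension, already for one smooth neuron. For growing architectures, the expected gap is $O(\sqrt{\log N/T}+N^{-1/2})$ whenever $T$ parallel copies, each with a small ReLU input block, cannot memorise $N$ random signs.
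\end{abstract}

\section{Neural network interpolation and storage capacity}

\subsection{The model problem}
Let $D=[0,1]^d$, with Lebesgue measure $\lambda$. A Borel function $f:D\to[-1,1]$ is observed at independent points $X_1,\dots,X_N$ with law $\mu$. For $1\le p<\infty$, the continuous and discrete losses are
\[
\E(v)=\|v-f\|_p^p=\int_D|v-f|^p\dd\mu,\qquad
\E_N(v)=\int_D|v-f|^p\dd\mu_N,\qquad \mu_N=\frac1N\sum_{i=1}^N\delta_{X_i}.
\]
We ask for which neural networks a small discrete loss forces a small continuous loss, and at what rate. Loulakis and Makridakis \cite{LM} proposed to study this question without structural assumptions on the networks. In that generality we give a necessary and sufficient condition, and we determine the order of the convergence exponent that it guarantees.

\subsection{Network spaces}
A \emph{homothety} will mean a map $g(x)=a+rx$ with $r>0$ and $g(D)\subset D$.

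\begin{definition}[\textsc{network space}]
A nonempty set $V\subset C(D)$ is a \emph{network space} if
\begin{equation}\label{inv}
s\,(v\circ g)+t\in V\qquad\text{for all } v\in V,\ s,t\in\R\text{ and all homotheties } g .
\end{equation}
\end{definition}

The multilayer perceptrons $C_L\circ\sigma\circ\cdots\circ\sigma\circ C_1$ of a given shape form a network space for every continuous activation $\sigma$. Indeed, $g$ is absorbed by the affine map $C_1$, and $s,t$ by $C_L$. The same is true of any continuous architecture whose first and last layers are free affine maps. Unions of network spaces are network spaces, so the number of parameters need not be bounded.

\subsection{Training and capacity}
As in \cite{LM}, an \emph{interpolant} $u_{\X}$ is a minimiser of $\E_N$ over $V$. When we refer to it, we assume that it exists and is chosen measurably. For approximate minimisers one adds the optimisation tolerance to the bounds below.

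Write $\bar v=\max\{-1,\min\{1,v\}\}$. Since $|f|\le1$, this clipping increases neither loss. The \emph{generalisation gap} is
\[
G_N=G_N(f)=\sup_{v\in V}\big|\E(\bar v)-\E_N(\bar v)\big| .
\]
Every $u\in V$, however it was computed, satisfies
\begin{equation}\label{apost}
\|\bar u-f\|_p^p\le \E_N(u)+G_N .
\end{equation}

We say that $V$ \emph{fits} the labels $\y\in\{-1,1\}^n$ at $\x\in D^n$ if some $v\in V$ has $y_iv(x_i)>0$ for all $i$. The next notion goes back to Cover \cite{Cover}.

\begin{definition}[\textsc{storage capacity}]
Let $P_n$ be the probability that $V$ fits $\y$ at $\x$, when $\x\in D^n$ and $\y\in\{-1,1\}^n$ are independent and uniform. The \emph{storage capacity} of $V$ is
\[
\kappa=\kappa(V)=\inf\{n\ge1:\ P_n\le 1/2\}\in\mathbb N\cup\{\infty\}.
\]
\end{definition}

The sequence $P_n$ is nonincreasing, and splitting a sample into blocks gives $P_{mn}\le P_n^m$. Hence $\kappa=\infty$ means that $P_n=1$ for every $n$.

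\section{State of the art and results}

The estimates of \cite{LM} bound the error by the discrete loss plus the product of two factors: the Wasserstein distance $W_p(\mu,\mu_N)$, and the Lipschitz constant of $u_{\X}-f$. The convergence theorems of \cite{LM} need no Lipschitz bound, but they concern convergence with respect to the varying measures $\mu_N$; see also \cite{Mak}. That notion involves the network only at the training points, so it does not control $\|u_{\X}-f\|_p$.

The classical way to control this error with unrestricted weights is through the VC dimension \cite{VC}. It is finite for fixed architectures with piecewise polynomial, Pfaffian or, more generally, o-minimal activations \cite{MS,KM,BHLM}. It can be infinite for small networks with smooth sigmoidal activations \cite{Sontag}. Finite VC dimension requires that \emph{no} set of a certain size be shattered, and it is not necessary when the law $\mu$ is fixed.

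For fixed $\mu$, exact criteria for uniform convergence are due to Vapnik and Chervonenkis \cite{VC} and to Talagrand \cite{Tal}. They involve samples of all sizes and imply no rate. In contrast, finite capacity is a statement about typical samples of one size. It is the idealised form of the random label test \cite{Zhang}. For a general class it has no consequence for learning: consider all functions that vanish on one half of $D$. Our results show that the invariance \eqref{inv} changes this.

\subsubsection*{Finite capacity implies a power law}
Suppose that $\kappa<\infty$ and that $\mu$ has density at most $K$. Our main estimate, Theorem~\ref{thm:est}, gives
\[
\EE\,\|\bar u_{\X}-f\|_p^p\le\inf_{\varphi\in V}\|\varphi-f\|_p^p+C_p\sqrt K\,N^{-\beta},
\qquad \beta=\frac{c}{\kappa\,d\log 2d},
\]
where $c>0$ is absolute. No regularity is required of $f$, and no Lipschitz bound of $u_{\X}$. Clipping can be dispensed with if the minimiser is bounded in $L^q$ for some $q>p$. Theorem~\ref{thm:sharp} shows that, for fixed $d$, the best exponent valid for all spaces of capacity at most $k$ has order exactly $1/k$.

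Behind this estimate is an analogue of Sauer's lemma for random points, Theorem~\ref{thm:shatter}. The probability that a network space shatters $M$ random points is either equal to one for all $M$, or decays like a negative power of $M!$.

The difficulty is that we know only the measure of the set of $\kappa$-tuples that are not shattered. This set may be nowhere dense. We show that every measure of moderate entropy nevertheless gives substantial weight to homothetic copies of it. The proof passes to a cube on which the measure has nearly full dimension, and then averages over translations and dilations.

\subsubsection*{Convergence without structural assumptions}
Theorem~\ref{thm:dich} is a dichotomy for a fixed space. Finite capacity gives uniform convergence of the loss for every target and every absolutely continuous law. Infinite capacity gives failure for every such law, even for a constant target. Thus, for bounded densities, uniform convergence for all targets is never slower than a power of $N$. The positive results apply to local minimisers as well. For growing architectures, Theorem~\ref{thm:grow} bounds the gap through the capacity of a moderately enlarged architecture.

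When the VC dimension is finite, the classical rate $N^{-1/2}$ is better than that of Theorem~\ref{thm:est}. The new point is a rate under a condition that is also necessary. We do not claim that the dependence of $\beta$ on $d$ is optimal.

\subsubsection*{Remarks on bibliography}
The closest earlier result is Talagrand's theorem \cite{Tal}: a bounded class fails the uniform law of large numbers exactly when almost every sample from some nonatomic set of positive measure is shattered at fixed levels. The qualitative part of our dichotomy can also be derived from this theorem and the Lebesgue density theorem. That argument gives no rate. To our knowledge, Theorems~\ref{thm:shatter}, \ref{thm:est}, \ref{thm:sharp} and the upper bound in Theorem~\ref{thm:grow} are new. For a particular family of open patterns, namely planar order types, strong bounds on the probability that a random set avoids a pattern were obtained in \cite{HKSS}.

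Several tools come from elsewhere. Lemma~\ref{lem:definetti} is a form of the entropy proof of the finite de Finetti theorem; see \cite{BGK} and its references. The passage to a cube of high fractal density follows an idea of Kuca, Orponen and Sahlsten \cite{KOS}. Estimating the $L^2$ norm of a configuration measure by averaging over a group is a method from the Falconer distance problem \cite{GILP}. Storing patterns in an activation is a device used in \cite{MP}. Section~\ref{sec:grow} uses sampling from a convex combination as in \cite{SFBL}, and the usual extraction of binary digits by ReLU layers \cite{BHLM}.

\section{Probabilistic setting and preliminaries}

Throughout, $V$ is a network space. The letters $c,C$ denote positive absolute constants, and $C_p$, $C_d$ depend only on the subscript. Since $C(D)$ is separable, the suprema below may be taken over a countable dense subset of $V$, and are measurable.

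\subsection{Rademacher averages}
With independent uniform signs $y_i$, put
\[
R_N(\mu)=\EE\sup_{v\in V}\frac1N\sum_{i=1}^Ny_i\,\bar v(X_i).
\]
The sequence $R_N(\mu)$ is nonincreasing, by averaging over subsamples. The sequence $NR_N(\mu)$ is nondecreasing, by Jensen's inequality. The clipped class is symmetric and contains the constants $\pm1$, so $R_N(\mu)\ge cN^{-1/2}$. The symmetrisation and contraction inequalities \cite[Chapter 11]{BLM} therefore give, for every Lipschitz function $\phi$ on $[-2,2]$,
\begin{equation}\label{contr}
\EE\sup_{v\in V}\Big|\int\phi(\bar v-f)\dd(\mu_N-\mu)\Big|\le C\operatorname{Lip}(\phi)\,R_N(\mu).
\end{equation}
Taking $\phi(t)=|t|^p$, and using the bounded differences inequality \cite[Chapter 6]{BLM}, we have
\begin{equation}\label{gap}
\EE G_N\le C_pR_N(\mu),\qquad \PP\big[G_N>\EE G_N+t\big]\le\exp(-2Nt^2/4^p).
\end{equation}

\subsection{Shattered samples}
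Let $S_n\subset D^n$ be the set of tuples that are \emph{shattered}, that is, at which $V$ fits all $2^n$ labellings. It is relatively open, and $\lambda^n(S_n)\le P_n$. It has the following three properties.
\begin{itemize}
\item[(S1)] $S_n$ is invariant under permutations of the points.
\item[(S2)] Every subtuple of a shattered tuple is shattered.
\item[(S3)] If $\x\notin S_n$ and $g$ is a homothety, then $(gx_1,\dots,gx_n)\notin S_n$.
\end{itemize}
The last one follows from \eqref{inv}.

Let $\mathcal Y(\x)$ be the set of labellings fitted at $\x$. Pajor's form of Sauer's lemma \cite{Pajor} states that
\begin{equation}\label{pajor}
\#\mathcal Y(\x)\le\#\{I\subset\{1,\dots,n\}:\ (x_i)_{i\in I}\text{ is shattered}\},
\end{equation}
where the empty set is counted.

\subsection{Conditioning an exchangeable sample}
We write $H(\cdot\,|\,\cdot)$ for relative entropy. We include the following standard argument in the form that we need.

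\begin{Lemma}\label{lem:definetti}
Let $\tau\ge1$, and let $M,n$ be positive integers with $M\ge64\tau n^2$. If $\lambda^M(S_M)\ge e^{-\tau M}$, there is a probability measure $\nu$ on $D$ with
\[
H(\nu|\lambda)\le8\tau,\qquad \nu^n(S_n)\ge e^{-1/2}.
\]
\end{Lemma}

\begin{proof}
Let $(Z_1,\dots,Z_M)$ have law $\lambda^M(\,\cdot\,|S_M)$. By (S1) it is exchangeable. Let $\nu_t$ be the conditional law of $Z_{t+1}$ given $Z_1,\dots,Z_t$, and put $a_t=\EE H(\nu_t|\lambda)\ge0$. The chain rule gives $\sum_{t<M}a_t\le\tau M$.

By exchangeability, $\nu_t$ is the conditional mean of $\nu_{t+1}$ given $Z_1,\dots,Z_t$. By convexity of the entropy, $a_t$ is nondecreasing. Hence $a_t\le2\tau$ for $t\le M/2$.

Put $J=\lfloor M/(2n)\rfloor\ge16\tau n$. For some $t\in\{0,n,\dots,(J-1)n\}$ we have $a_{t+n}-a_t\le2\tau/J\le1/(8n)$. Let $\gamma$ be the conditional law of $(Z_{t+1},\dots,Z_{t+n})$ given $Z_1,\dots,Z_t$. All its marginals equal $\nu_t$, so
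\[
\EE H(\gamma|\nu_t^n)=\EE H(\gamma|\lambda^n)-na_t=\sum_{s=t}^{t+n-1}(a_s-a_t)\le\frac18 .
\]
By (S2), $\gamma(S_n)=1$ almost surely. By Markov's inequality, with probability at least $1/2$ we also have $H(\nu_t|\lambda)\le8\tau$ and $H(\gamma|\nu_t^n)\le1/2$. Fix such a realisation. The data processing inequality gives $-\log\nu_t^n(S_n)\le H(\gamma|\nu_t^n)$, so $\nu=\nu_t$ is as required.
\end{proof}

\section{Estimates through storage capacity}

We first estimate the probability that a large sample is shattered. The error bounds will follow by counting labellings.

\begin{Theorem}[\textsc{factorial decay of the shattering probability}]\label{thm:shatter}
There is an absolute constant $c_1\in(0,1/2)$ such that every network space of finite capacity $\kappa$ satisfies
\begin{equation}\label{fact}
\lambda^M(S_M)\le\big(eM^{-\alpha}\big)^M\quad\text{for all }M\ge1,\qquad \alpha=\frac{c_1}{\kappa\,d\log2d}.
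\end{equation}
\end{Theorem}

In the proof we write $k=\kappa$, so that $\lambda^k(S_k)\le1/2$, and we set
\[
\eps=\frac{c_0}{k\log2d}.
\]
The absolute constant $c_0\le1/64$ is chosen in the next lemma. For a function $\rho$ on $D$, let $\rho_j$ be its average over the dyadic cubes of side $2^{-j}$, regarded as a piecewise constant function.

\begin{Lemma}[\textsc{measures of nearly full dimension}]\label{lem:full}
Let $\rho$ be a bounded probability density on $D$ with $\rho_j\le2^{j\eps}$ for all $j\ge0$. Put $m(g)=\int_D\rho(gx)\dd x$. Then there is a homothety $g$ with ratio at least $1/(4d)$ such that
\[
m(g)\ge\frac17,\qquad \int_{D^k\setminus S_k}\prod_{i=1}^k\rho(gx_i)\dd\x\ge\frac18\,m(g)^k .
\]
\end{Lemma}

\begin{proof}
In this proof, norms are taken with respect to $\lambda$, and functions on $D$ are extended periodically. We choose $g$ at random and show that
\[
F(\x)=\EE\prod_{i=1}^k\rho(gx_i)
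\]
has integral close to one and $L^2$ norm close to one. Such a function cannot concentrate on a set of measure $1/2$.

\emph{Step 1: the random homothety.} Let $g(x)=a+rx$, where $r$ is uniform on $[\frac1{4d},\frac1{2d}]$ and $a$ is independent and uniform on $[0,1-\frac1{2d}]^d$. Let $\widetilde\EE$ denote expectation when $a$ is instead uniform on $[0,1]^d$. Since $(1-\frac1{2d})^d\ge\frac12$, we have $\EE\le2\widetilde\EE$ on nonnegative functions of $g$. Under $\widetilde\EE$, the point $gx$ is uniform modulo $\mathbb Z^d$ for each fixed $x$. Let $g'$ be an independent copy of $g$.

\emph{Step 2: decomposition into scales.} Put
\[
w_i=\rho_{i+1}-\rho_i,\qquad h_j=\rho-\rho_j=\sum_{i\ge j}w_i,
\]
where the series converges in $L^2$. Since $\rho_i$ has integral one and $0\le\rho_i\le2^{i\eps}$,
\begin{equation}\label{coarse}
\|\rho_i-1\|_1=2\|(\rho_i-1)_+\|_1\le2(2^{i\eps}-1),\qquad \|w_i\|_2^2\le\|\rho_{i+1}\|_2^2-1\le2^{(i+1)\eps}-1 .
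\end{equation}
As $\eps\le1/16$, it follows that
\begin{equation}\label{wi}
\|w_i\|_1+\|w_i\|_2^2\le C\eps\,2^{i/8}.
\end{equation}

\emph{Step 3: the fine scales average out.} Define
\[
A_j(g)=\int_Dh_j(gx)\dd x,\qquad U_j=\int_Dh_j(gx)\,h_0(g'x)\dd x .
\]
We claim that
\begin{equation}\label{fine}
\EE|A_j(g)|+\EE|U_j|\le Cd^2\eps\,2^{-j/8}\qquad(j\ge0).
\end{equation}

The function $w_i$ has mean zero on each dyadic cube of side $2^{-i}$. So the cubes contained in $g(D)$ contribute nothing to $\int_Dw_i(gx)\dd x$. The remaining points $x$ lie within distance $2^{-i}/r\le4d\,2^{-i}$ of $\partial D$, in a fixed layer of volume at most $8d^22^{-i}$. By Step 1,
\[
\EE\Big|\int_Dw_i(gx)\dd x\Big|\le16d^2\,2^{-i}\|w_i\|_1 .
\]
Summing over $i\ge j$ and using \eqref{wi} proves the claim for $A_j$.

For $U_j$ we use Fourier series. For a real function $h$ of mean zero, put
\[
[h]^2=\sum_{\xi\in\mathbb Z^d\setminus\{0\}}|\hat h(\xi)|^2|\xi|^{-1/2},\qquad
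\Gamma_h(x,z)=\widetilde\EE\,[h(gx)h(gz)] .
\]
Averaging first over $a$ gives
\[
\Gamma_h(x,z)=\sum_{\xi\ne0}|\hat h(\xi)|^2\,\chi\big(\xi\cdot(x-z)\big),\qquad \chi(t)=\EE e^{2\pi\mathrm i rt}.
\]
By Plancherel's theorem, $\int_\R|\chi|^2=4d$. Integrating first in a coordinate of $x$ for which $|\xi_l|$ is largest, we get
\[
\iint_{D^2}\big|\chi(\xi\cdot(x-z))\big|^2\dd x\dd z\le\frac{4d}{|\xi|_\infty}\le\frac{4d^2}{|\xi|}.
\]
Minkowski's inequality gives $\|\Gamma_h\|_{L^2(D^2)}\le2d\,[h]^2$. Since $g$ and $g'$ are independent,
\begin{equation}\label{Uj}
\EE U_j^2\le4\iint_{D^2}\Gamma_{h_j}\Gamma_{h_0}\le16d^2\,[h_j]^2[h_0]^2 .
\end{equation}
The Poincar\'e inequality on the cubes of side $2^{-i}$ gives $|\int w_i\phi|\le\pi^{-1}2^{-i}\|w_i\|_2\|\nabla\phi\|_2$ for smooth periodic $\phi$. By duality,
\[
\sum_{\xi\ne0}|\hat w_i(\xi)|^2|\xi|^{-2}\le4^{1-i}\|w_i\|_2^2 .
\]
H\"older's inequality and \eqref{wi} then give $[w_i]^2\le\sqrt2\,2^{-i/2}\|w_i\|_2^2\le C\eps\,2^{-3i/8}$. Hence $[h_j]\le C\sqrt\eps\,2^{-j/8}$, and \eqref{Uj} completes the proof of \eqref{fine}.

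\emph{Step 4: the integral of $F$.} We have $m(g)=\int_D\rho_j(gx)\dd x+A_j(g)$. Take $j=\lceil16\log_2d\rceil$. By \eqref{coarse} and \eqref{fine},
\[
\EE|m(g)-1|\le2\|\rho_j-1\|_1+\EE|A_j(g)|\le C\eps\log2d=Cc_0/k .
\]
Since $m^k\ge1+k(m-1)$ for $m\ge0$,
\begin{equation}\label{mass}
\int F=\EE\,m(g)^k\ge1-Cc_0 .
\end{equation}

\emph{Step 5: the $L^2$ norm of $F$.} By Fubini's theorem, $\int F^2=\EE Y^k$, where
\[
Y=\int_D\rho(gx)\rho(g'x)\dd x .
\]
Write $\rho=\rho_j+h_j$ in the first factor, and recall that $\rho=1+h_0$. For every $j\ge0$ we obtain
\[
Y\le2^{j\eps}m(g')+A_j(g)+U_j\le2^{j\eps}\big(2^{j\eps}+A_j(g')\big)+A_j(g)+U_j .
\]
If $|A_j(g)|+|A_j(g')|+|U_j|\le\eps$, then $Y\le4^{j\eps}(1+\eps)\le e^{(2j+1)\eps}$. Markov's inequality and \eqref{fine} therefore give
\[
\PP\big[Y>e^{(2j+1)\eps}\big]\le Cd^2\,2^{-j/8}.
\]
Because $e^{1/16}<2^{1/8}$, this implies
\[
\EE Y^{1/(32\eps)}\le e^{1/32}+Cd^2\sum_{j\ge0}e^{(2j+3)/32}\,2^{-j/8}\le Cd^2 .
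\]
Since $32k\eps=32c_0/\log 2d\le1$, Jensen's inequality yields
\begin{equation}\label{L2}
\int F^2=\EE Y^k\le(Cd^2)^{32k\eps}\le e^{Cc_0}.
\end{equation}

\emph{Step 6: conclusion.} Fix $c_0$ so small that \eqref{mass} and \eqref{L2} give $\int F\ge0.99$ and $\int F^2\le1.02$. Since $\lambda^k(S_k)\le1/2$, the Cauchy--Schwarz inequality gives $\int_{S_k}F\le0.72$. Hence
\[
\EE\Big[\int_{D^k\setminus S_k}\prod_i\rho(gx_i)\dd\x-\frac18m(g)^k\Big]=\frac78\int F-\int_{S_k}F>\frac18 .
\]
Choose $g$ for which the bracket is at least $1/8$. The bracket is at most $\frac78m(g)^k$, so $m(g)^k\ge1/7$. In particular $m(g)\ge1/7$.
\end{proof}

Every bounded density satisfies the hypothesis of Lemma~\ref{lem:full} after a suitable rescaling.

\begin{Lemma}[\textsc{localisation}]\label{lem:local}
Let $\nu$ be a probability measure on $D$ with density at most $\Lambda$. There is a cube $Q^*\subset D$ such that
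\[
\nu(Q^*)\ge\tfrac17(4d)^{-d}\Lambda^{-d/\eps},\qquad \big(\nu(\,\cdot\,|Q^*)\big)^k(S_k)\le\tfrac78 .
\]
\end{Lemma}

\begin{proof}
For a dyadic cube $Q$ of side $\ell(Q)$, consider the ratio $\nu(Q)/\ell(Q)^{d-\eps}$. It equals one for $Q=D$, and it is always at most $\Lambda\ell(Q)^\eps$. It therefore attains its maximum at some cube $Q$, and this cube satisfies
\[
\ell(Q)\ge\Lambda^{-1/\eps},\qquad \nu(Q)\ge\ell(Q)^{d-\eps}\ge\Lambda^{-d/\eps}.
\]
Let $g_Q$ be the homothety of $D$ onto $Q$. Let $\rho$ be the density of the image of $\nu(\,\cdot\,|Q)$ under $g_Q^{-1}$. By maximality, $\rho_j\le2^{j\eps}$ for all $j$.

Take $g$ from Lemma~\ref{lem:full}, with ratio $r$, and put $Q^*=g_Q(g(D))$. Then $\nu(Q^*)=\nu(Q)\,r^dm(g)$, which gives the first bound. The measure $\nu(\,\cdot\,|Q^*)$ is the image under $g_Q\circ g$ of the probability density $(\rho\circ g)/m(g)$. A sample of size $k$ from this density lies outside $S_k$ with probability at least $1/8$. By (S3), so does its image.
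\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shatter}]
For $\tau\ge1$, put
\[
b=\tfrac1{14}(4d)^{-d}e^{-19\tau d/\eps},\qquad n=\lceil32k/b\rceil .
\]
We claim that
\begin{equation}\label{claim}
\lambda^M(S_M)<e^{-\tau M}\qquad\text{whenever } M\ge64\tau n^2 .
\end{equation}
Suppose not, and let $\nu$ be given by Lemma~\ref{lem:definetti}. Its density $\phi$ satisfies $\int\phi\log_+\phi\le8\tau+1/e\le9\tau$. Thus $A=\{\phi\le e^{18\tau}\}$ has $\nu(A)\ge1/2$, and $\nu(\,\cdot\,|A)$ has density at most $e^{19\tau}$. Apply Lemma~\ref{lem:local} to this conditional measure. We obtain a set $B=A\cap Q^*$ with
\[
\nu(B)\ge b,\qquad \big(\nu(\,\cdot\,|B)\big)^k(S_k)\le7/8 .
\]

Draw $n$ independent points from $\nu$. The number that fall in $B$ is binomial with mean at least $32k$. By Chebyshev's inequality, it is less than $8k$ with probability at most $1/18$. Otherwise, conditionally on which points fall in $B$, the sample contains eight independent $k$-tuples from $\nu(\,\cdot\,|B)$. If the sample is shattered, so are all eight. Hence
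\[
\nu^n(S_n)\le\tfrac1{18}+\big(\tfrac78\big)^8<e^{-1/2},
\]
contrary to Lemma~\ref{lem:definetti}. This proves \eqref{claim}.

Both $\log k$ and $\log4d$ are at most $1/\eps$. So $64\tau n^2\le e^{C_1\tau d/\eps}$ for an absolute constant $C_1\ge1$. Put $\alpha=\eps/(C_1d)$, that is, $c_1=c_0/C_1$. Given $M$, take $\tau=\alpha\log M$. If $\tau\ge1$, then \eqref{claim} applies and gives $\lambda^M(S_M)\le M^{-\alpha M}$. If $\tau<1$, the right side of \eqref{fact} exceeds one.
\end{proof}

\begin{remark}[\textsc{other geometric properties}]
The proof uses only (S1)--(S3) and $\lambda^k(S_k)\le1/2$. It applies to any Borel property of finite point sets with these features.
\end{remark}

We now turn to the error bounds. Put $\beta=\alpha/4$, with $\alpha$ as in \eqref{fact}.

\begin{Theorem}[\textsc{power law for the generalisation error}]\label{thm:est}
Let $V$ be a network space of finite capacity, and let $\mu$ have density at most $K$. Then
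\begin{equation}\label{rad}
R_N(\mu)\le4\sqrt K\,N^{-\beta}\qquad\text{for all }N\ge1.
\end{equation}
For every Borel $f:D\to[-1,1]$ we have $\EE G_N\le C_p\sqrt K\,N^{-\beta}$, and every interpolant satisfies
\begin{equation}\label{clipped}
\EE\,\|\bar u_{\X}-f\|_p^p\le\inf_{\varphi\in V}\|\varphi-f\|_p^p+C_p\sqrt K\,N^{-\beta}.
\end{equation}
If moreover $\EE\|u_{\X}\|_{L^q(\mu)}^q\le B_N^q$ for some $q\in(p,\infty)$ and $B_N\ge1$, then, without clipping,
\begin{equation}\label{unclipped}
\EE\,\|u_{\X}-f\|_p\le\inf_{\varphi\in V}\|\varphi-f\|_p+C_pK^{1/(2p)}B_N\,N^{-\beta(1/p-1/q)} .
\end{equation}
\end{Theorem}

\begin{proof}
We have $\mu^M(S_M)\le K^M\lambda^M(S_M)$ and $M^M\ge M!$. By \eqref{pajor} and \eqref{fact},
\[
\EE\,\#\mathcal Y(\X)\le\sum_{M\ge0}\frac{(eKN)^M}{(M!)^{1+\alpha}}
\le\Big(\sum_{M\ge0}\frac{(eKN)^{M/(1+\alpha)}}{M!}\Big)^{1+\alpha}
\le\exp\big(2eKN^{1-\alpha/2}\big).
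\]
The last step uses $\alpha\le1$ and $K\ge1$. Next,
\[
\bar v(x)=\frac12\int_{-1}^1\operatorname{sgn}(v(x)-t)\dd t .
\]
Since $v-t\in V$, the vector $(\bar v(X_i))_{i\le N}$ is a convex combination of elements of $\mathcal Y(\X)$. The maximal inequality for finitely many Rademacher sums and Jensen's inequality give
\[
R_N(\mu)\le\EE\sqrt{\frac{2\log\#\mathcal Y(\X)}N}\le\sqrt{4eK}\,N^{-\alpha/4}.
\]
This proves \eqref{rad}, and \eqref{gap} gives the bound on $\EE G_N$. For each $\varphi\in V$ we have $\EE\,\E_N(u_{\X})\le\EE\,\E_N(\varphi)=\|\varphi-f\|_p^p$. So \eqref{clipped} follows from \eqref{apost}.

For the last assertion, let $L\ge1$, and let $u^L$ be $u\in V$ clipped to $[-L,L]$. Apply \eqref{apost} to the network $u/L$ and the target $f/L$, and use $|u-u^L|^p\le L^{p-q}|u|^q$. This gives
\[
\|u-f\|_p\le\E_N(u)^{1/p}+L\,G_N(f/L)^{1/p}+L^{1-q/p}\|u\|_{L^q(\mu)}^{q/p}.
\]
Take $u=u_{\X}$ and $L=B_NN^{\beta/q}$. Taking expectations and using Jensen's inequality gives \eqref{unclipped}.
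\end{proof}

\begin{remark}[\textsc{the distribution of the residual}]
Loulakis and Makridakis ask for a direct estimate of the Wasserstein distance between the push-forwards of $\mu$ and $\mu_N$ under the residual. For clipped networks, under the hypotheses above,
\[
\EE\sup_{v\in V}W_p^p\big((\bar v-f)_\sharp\mu,\ (\bar v-f)_\sharp\mu_N\big)\le C_pK^{1/4}N^{-\beta/2}.
\]
Indeed, $W_p^p\le4^{p-1}W_1$ on $[-2,2]$. Every $1$-Lipschitz function there is within $4/J$ of a constant plus $\sum_{j<J}a_j(t-t_j)_+$, with equispaced nodes $t_j$ and $|a_j|\le2$. By Kantorovich duality and \eqref{contr}, the expected supremum of $W_1$ is at most $C(1/J+JR_N(\mu))$. Take $J=\lceil R_N(\mu)^{-1/2}\rceil$.
\end{remark}

The exponent $\beta$ deteriorates as the capacity grows. This cannot be avoided.

\begin{Theorem}[\textsc{optimality of the exponent}]\label{thm:sharp}
For each $d$ there is $C_d$ with the following property. For every integer $k\ge C_d$ there is a smooth Lipschitz activation $\sigma:\R\to[0,1]$ such that the one-neuron space
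\[
V=\{s\,\sigma(w\cdot x+b)+t:\ w\in\R^d,\ b,s,t\in\R\}
\]
has capacity at most $k$ and infinite VC dimension. Moreover, for $f=0$, $\mu=\lambda$ and any $N$ sample points, there is $u\in V$ with
\[
0\le u\le1,\qquad \E_N(u)=0,\qquad \|u-f\|_p^p\ge\tfrac1{12}N^{-C_d/k}.
\]
\end{Theorem}

\begin{proof}
\emph{The activation.} Fix an integer $B\ge3$. Let $E$ be the set of integers $n\ge0$ whose expansion in base $B$ omits the digit $B-1$. Then $E_m=E\cap[0,B^m)$ has $(B-1)^m$ elements.

Enumerate the pairs $(m,F)$ with $F\subset E_m$. Assign to each pair a power $q=B^j$ with $j>m$, in such a way that the intervals $[q,q+B^m]$ are disjoint. Let $A\subset E$ be the union of the sets $q+F$. Choose a smooth unimodal function $\psi:\R\to[0,1]$, supported in $(0,1)$ and equal to one on $[\frac14,\frac34]$. Put
\[
\sigma(z)=\sum_{n\in A}\psi(z-n).
\]
Write $x^{(1)}$ for the first coordinate of $x$. The space $V$ contains all the functions
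\[
u_{m,F}(x)=\sum_{n\in F}\psi(B^mx^{(1)}-n),\qquad F\subset E_m .
\]
In particular, its VC dimension is infinite.

\emph{The error.} Given $N$ points, let $m$ be least with $(B-1)^m\ge2N$. Let $F$ consist of those $n\in E_m$ for which the slab $\{n<B^mx^{(1)}<n+1\}$ contains no sample point. Then $u=u_{m,F}$ vanishes on the sample, and $\#F\ge\frac12(B-1)^m$. Hence
\[
\|u\|_p^p\ge\tfrac14(1-1/B)^m\ge\tfrac16(2N)^{-\gamma}\ge\tfrac1{12}N^{-\gamma},
\qquad \gamma=\frac{\log\frac B{B-1}}{\log(B-1)}\le\frac3{B\log B}<1 .
\]

\emph{The capacity.} Suppose that $V$ fits a labelling of $k$ points. Then one of the two label classes, possibly empty, is cut out by a set $\{\sigma(w\cdot x+b)>\tau\}$ with $\tau>0$.

If $|w|_\infty<B$, this set meets $D$ in a union of at most $dB+1$ slabs. Half-spaces cut out at most $(k+1)^{d+1}$ subsets of $k$ points. So at most $2(k+1)^{2(d+1)(dB+1)}$ labellings arise in this way.

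Otherwise, choose $j\ge1$ with $B^j\le|w|_\infty<B^{j+1}$. Write $\langle\cdot\rangle$ for the fractional part. By the definition of $E$, we have $\sigma(z)=0$ whenever $\langle z/B^j\rangle\ge1-1/B$. Round the coordinates of $w/B^j$ and the number $\langle b/B^j\rangle$ to the nearest multiples of $1/(4(d+1)B)$, obtaining $w'$ and $b'$. The label class then avoids the set
\[
\Big\{x\in D:\ \langle w'\cdot x+b'\rangle\in\big[1-\tfrac3{4B},\,1-\tfrac1{4B}\big]\Big\}.
\]
Since $|w'|_\infty\ge1$, this set has measure at least $1/(4B)$. There are at most $(9(d+1)B^2)^{d+1}$ such sets. A given label class avoids a given one with probability at most $e^{-k/(8B)}$. Altogether,
\[
P_k\le2^{1-k}(k+1)^{2(d+1)(dB+1)}+2\big(9(d+1)B^2\big)^{d+1}e^{-k/(8B)} .
\]
This is at most $1/2$ when $k\ge C_d'B\log B$, for a suitable $C_d'$. Choose $B$ to be the largest integer satisfying this inequality. For $C_d$ large enough, we then have $B\ge3$ and $\gamma\le C_d/k$.
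\end{proof}

\section{Convergence results}

\subsection{The $N\to\infty$ limit}
For a fixed network space, the capacity decides whether the discrete loss of the clipped networks converges uniformly.

\begin{Theorem}[\textsc{dichotomy}]\label{thm:dich}
Let $V$ be a network space, and let $\mu$ be absolutely continuous.
\begin{itemize}
\item[(i)] Suppose that $\kappa(V)<\infty$. Then $\{\bar v:v\in V\}$ is relatively compact in $L^p(\mu)$. For every Borel $f:D\to[-1,1]$, almost surely, $G_N\to0$ and every $L^p(\mu)$ limit point $u$ of the clipped interpolants satisfies
\[
\|u-f\|_p\le\inf_{\varphi\in V}\|\varphi-f\|_p .
\]
\item[(ii)] Suppose that $\kappa(V)=\infty$, and let $f=1$. Almost surely, for every $N$ there is $v\in V$ with $\E_N(\bar v)=0$ and $\|\bar v-f\|_p^p\ge1/2$.
\end{itemize}
\end{Theorem}

\begin{proof}
(i) Given $\eta>0$, choose a law $\mu'$ with bounded density that can be coupled with $\mu$ so that the two points differ with probability at most $\eta$. Then $R_N(\mu)\le R_N(\mu')+2\eta$. By \eqref{rad}, $R_N(\mu)\to0$. By \eqref{gap} and the Borel--Cantelli lemma, $G_N\to0$ almost surely.

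Symmetrisation and contraction also give
\[
\EE\sup_{v,w\in V}\Big|\int|\bar v-\bar w|\dd(\mu_N-\mu)\Big|\le CR_N(\mu).
\]
So for some finite sample, the distances in $L^1(\mu_N)$ and $L^1(\mu)$ differ by at most $\eta$ on the clipped class. That class is totally bounded in $L^1(\mu_N)$, and $\eta$ is arbitrary. Hence it is totally bounded in $L^1(\mu)$ and, being uniformly bounded, in $L^p(\mu)$.

Finally, apply the strong law of large numbers along a minimising sequence for $\E$, as in the limsup inequality of \cite{LM}. This gives $\limsup_N\E_N(u_{\X})\le\inf_V\E$ almost surely. The assertion on limit points follows from \eqref{apost}.

(ii) Call $\x\in D^N$ \emph{bad} if some $v\in V$ is positive at every $x_i$ and has $\mu(v>0)\le1/2$. The bad tuples form a relatively open set. Take two independent samples of size $N$. Since $P_{2N}=1$ and $\mu\ll\lambda$, almost surely some $v\in V$ is positive on the first and negative on the second. One of $\mu(v>0)$ and $\mu(v<0)$ is at most $1/2$, and $-v\in V$. So at least one of the two samples is bad.

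By independence, the probability that a sample is not bad has square zero. Thus the sample is almost surely bad. Multiply the corresponding $v$ by a large positive constant. Then $\bar v=1$ on the sample, while $\bar v\le0$ on a set of measure at least $1/2$.
\end{proof}

\begin{remark}[\textsc{examples}]
One sine neuron has infinite capacity, by Kronecker's approximation theorem. The continuous functions that are convex or concave form a network space which contains input-convex networks of every size. Its capacity is finite: with high probability, the convex hull of each label class in a large sample contains a point of the other class. For $d\ge2$ this space shatters every finite subset of a sphere. So absolute continuity cannot simply be dropped from (i).
\end{remark}

\subsection{Local minimisers}
The bounds on $G_N$ do not use minimality. They therefore control the true error of the output of any optimisation method.

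\begin{Proposition}[\textsc{error of any computed network}]
Let $\kappa(V)<\infty$, let $\mu$ have bounded density, and let $f:D\to[-1,1]$ be Borel. Almost surely there is $C(\omega)<\infty$ such that
\[
\|\bar u-f\|_p^p\le\E_N(u)+C(\omega)N^{-\beta}\qquad\text{for all }N\ge1\text{ and all }u\in V .
\]
\end{Proposition}

\begin{proof}
Take $t=N^{-\beta}$ in \eqref{gap}. The probabilities are summable, since $\beta\le1/4$. Now combine the Borel--Cantelli lemma, Theorem~\ref{thm:est} and \eqref{apost}.
\end{proof}

\subsection{Growing architectures}\label{sec:grow}
Theorem~\ref{thm:est} becomes effective when $N$ is exponential in the capacity, and Theorem~\ref{thm:sharp} shows that so many samples may be needed. Far fewer suffice if we know the capacity of a somewhat larger architecture.

For integers $N\ge2$ and $T\ge1$, let $V^{T,N}$ be the network space of all functions
\[
x\mapsto a_0+\sum_{t=1}^Ta_t\,\bar v_t(\Psi_t(x)),\qquad a_t\in\R,\quad v_t\in V .
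\]
Here each $\Psi_t:D\to D$ is a ReLU network with $2\lceil2\log_2N\rceil$ hidden layers of width $4d$, whose $d$ outputs are clipped to $[0,1]$.

\begin{Theorem}[\textsc{a large gap implies exact memorisation}]\label{thm:grow}
Every network space satisfies
\[
R_N(\lambda)\ge\frac12\min\Big\{1,\frac{\kappa(V)-1}N\Big\}.
\]
Conversely, if $\kappa(V^{T,N})\le N$ and $\mu$ has density at most $K$, then
\begin{equation}\label{enl}
R_N(\mu)\le K\max\Big\{\frac{32}{\sqrt N},\ \sqrt{\frac{128\log2N}T}\Big\}.
\end{equation}
\end{Theorem}

\begin{proof}
Let $n=\min\{N,\kappa(V)-1\}$. Note that $n\ge1$, since $V$ contains the constants. Then $P_n>1/2$. The supremum in the definition of $R_n$ is nonnegative, and it equals one when the labels are fitted. So $NR_N(\lambda)\ge nR_n(\lambda)\ge n/2$.

For the upper bound we first reduce to $\mu=\lambda$. Since $\lambda\ge\mu/K$, a $\lambda$-sample of size $N$ contains a $\mu$-sample whose size $n$ is binomial with mean $N/K$. Averaging out the signs of the other points gives
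\[
NR_N(\lambda)\ge\EE[nR_n(\mu)]\ge(N/K)R_N(\mu).
\]
It now suffices to put $\delta=R_N(\lambda)$, to assume that
\[
\delta\ge32/\sqrt N,\qquad T>128\,\delta^{-2}\log2N,
\]
and to show that $V^{T,N}$ fits $N$ random labels with probability greater than $1/2$.

\emph{Step 1: the same mean advantage at every point.} Put
\[
\phi(\y)=\int_{D^N}\sup_{v\in V}\frac1N\sum_iy_i\bar v(x_i)\dd\x,\qquad \bar y=\frac1N\sum_iy_i .
\]
The function $\phi$ has mean $\delta$, and it changes by at most $2/N$ when one sign is changed. By the Efron--Stein inequality, its variance is at most $1/N$. By Chebyshev's inequality, with probability at least $7/8$,
\[
\phi(\y)\ge7\delta/8,\qquad |\bar y|\le\delta/8 .
\]
Fix such a $\y$. Choose a countably valued Borel map $\x\mapsto v_{\x}\in V$ that attains the supremum to within $\delta/4$. Let $F_i(\x)$ be the average of $\bar v_{\pi\x}(x_i)$ over the permutations $\pi$ that preserve $\y$.

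By symmetry, $\int F_i\dd\x$ depends only on $y_i$. Call it $m_{y_i}\in[-1,1]$. Then
\[
\frac{m_+-m_-}2+\bar y\,\frac{m_++m_-}2=\frac1N\sum_iy_im_{y_i}\ge\phi(\y)-\frac\delta4 ,
\]
and therefore $m_+-m_-\ge\delta$.

\emph{Step 2: simulating fresh samples.} Let $s=\lceil2\log_2N\rceil$. For $x\in[0,1)^d$, write $2^sx=I+z$ with $I\in\{0,\dots,2^s-1\}^d$ and $z\in[0,1)^d$. For $\theta\in[0,1)$, define
\[
\Phi_\theta(x)=z+\theta I\pmod{\mathbb Z^d},\qquad
H_i(\x)=\int_0^1F_i\big(\Phi_\theta x_1,\dots,\Phi_\theta x_N\big)\dd\theta .
\]
For uniform $\x\in D^N$, the corresponding arrays $\bm I$ and $\bm z$ are independent and uniform. For fixed $\bm I$, the Fourier coefficients of $H_i$ as a function of $\bm z$ are $\hat F_i(\xi)\mathbf 1\{\xi\cdot\bm I=0\}$, for $\xi\in\mathbb Z^{dN}$. If $\xi\ne0$, then $\PP[\xi\cdot\bm I=0]\le2^{-s}\le N^{-2}$. By Parseval's identity,
\[
\int_{D^N}|H_i-m_{y_i}|^2\dd\x\le N^{-2}.
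\]
So, outside a set of $\x$ of measure at most $64/(N\delta^2)\le1/16$, we have $|H_i(\x)-m_{y_i}|\le\delta/8$ for all $i$. Fix such an $\x$.

\emph{Step 3: selecting $T$ branches.} Draw $\theta$ and $\pi$ independently and uniformly, and put $v=v_{\pi\Phi_\theta\x}$. For every $i$, the random variable $\bar v(\Phi_\theta x_i)\in[-1,1]$ has mean $H_i(\x)$. Take $T$ independent copies. By Hoeffding's inequality, the probability that one of the $N$ empirical means is off by more than $\delta/8$ is at most $2Ne^{-T\delta^2/128}<1$. Hence there are $v_t\in V$ and $\theta_t\in[0,1)$ with
\[
y_i\Big(\frac1T\sum_{t=1}^T\bar v_t(\Phi_{\theta_t}x_i)-\frac{m_++m_-}2\Big)\ge\frac\delta4\qquad\text{for all }i .
\]

\emph{Step 4: realising $\Phi_\theta$ on the sample.} On any finite subset of $\R$, for $L$ large enough,
\[
\mathbf 1\{\zeta\ge a\}=(L(\zeta-a)+1)_+-(L(\zeta-a))_+ .
\]
The fractional part of $\zeta\in[0,2^s)$ is obtained by the $s$ operations
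\[
\zeta\mapsto\zeta-2^j\mathbf 1\{\zeta\ge2^j\},\qquad j=s-1,\dots,0 .
\]
Each takes one ReLU layer of width three. A fourth neuron carries the input coordinate. The first $s$ layers compute $z$, and hence $I=2^sx-z$. The next $s$ layers compute the fractional part of $z+\theta I\in[0,2^s)^d$. Thus each $\Phi_{\theta_t}$ agrees on the sample with an admissible $\Psi_t$.

We conclude that $V^{T,N}$ fits the labels with probability at least $\frac78\cdot\frac{15}{16}>\frac12$.
\end{proof}

\begin{remark}[\textsc{capacity per branch}]
Suppose that $\kappa(V^{T,N})\le T\kappa'$ for all $T$, where $1\le\kappa'\le N$. Taking $T=\lfloor N/\kappa'\rfloor$ gives $\EE G_N\le C_pK\sqrt{\kappa'\log(2N)/N}$. This has the form of the classical VC bound, with an average-case capacity in place of the VC dimension.
\end{remark}

\begin{Corollary}[\textsc{convergence to the target}]
Let $\mu$ have bounded density, and let $f:D\to[-1,1]$ be Borel. Let $V_\ell$ be network spaces with $\inf_{\varphi\in V_\ell}\|\varphi-f\|_p\to0$, and let $u_\ell$ be an interpolant in $V_\ell$ at $N(\ell)\to\infty$ points. Assume one of the following:
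\begin{itemize}
\item[(a)] $\log N(\ell)/\kappa(V_\ell)\to\infty$;
\item[(b)] $\kappa\big(V_\ell^{T(\ell),N(\ell)}\big)\le N(\ell)$ for some integers $T(\ell)$ with $T(\ell)/\log N(\ell)\to\infty$.
\end{itemize}
Then $\EE\|\bar u_\ell-f\|_p^p\to0$.
\end{Corollary}

\begin{proof}
By \eqref{apost} and \eqref{gap}, the expected error is at most $\inf_{V_\ell}\E+C_pR_{N(\ell)}(\mu)$, where the Rademacher average is that of $V_\ell$. The last term tends to zero by \eqref{rad} in case (a), and by \eqref{enl} in case (b).
\end{proof}

\end{document}
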